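\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{A note on the horizon dependence of Wasserstein policy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known global rates for the Wasserstein policy optimization (WPO) flow in general entropy-regularised Markov decision processes rest on a log-Sobolev inequality that holds at every state along the flow. Its constant can be exponentially small in the effective horizon $H=(1-\gamma)^{-1}$, even when the optimal policy is Gaussian. We show that the flow is much faster than this constant suggests. Suppose that the model is smooth, that the action $a\in\R^d$ saturates outside a fixed box, and that the optimal $Q$-function has bounded oscillation in $a$. Then the worst-case convergence time is $H^{\max(1,d/2)}$, up to logarithmic factors. The upper bound does not depend on the number of states. It follows from a one-sided substitute for the Holley--Stroock criterion, applied at the state with the largest value gap. The lower bound is attained by a chain with zero cost, whose states escape from narrow traps one at a time.
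\end{abstract}

\maketitle

\section{Introduction}

Wasserstein policy optimization (WPO) improves a stochastic policy by moving its actions along the gradient of the action-value function~\cite{pfau,zhang2018}. For entropy-regularised Markov decision processes (MDPs), the underlying flow consists of one Langevin diffusion for each state, coupled through policy evaluation. \v{S}i\v{s}ka and Zhang~\cite{siska} showed that sufficiently regular solutions converge linearly, by adapting the analysis of mean-field Langevin dynamics~\cite{nitanda,chizat}. Zhu, Gao and Li~\cite{zhu} proved well-posedness and convergence in the supremum norm on general state spaces, and treated discrete time. They also obtained a faster \emph{local} rate, governed by the optimal policy. A proximal scheme is studied in~\cite{zhuprox} and the linear-quadratic case in~\cite{zhulq}.

The global rates in~\cite{siska,zhu} are proportional to a log-Sobolev constant shared by all the measures $\propto e^{-Q^{\pi_t}(s,\cdot)/\tau}\mu$, over all states $s$ and times $t$. Here $\mu$ is the reference measure and $\tau$ the regularisation parameter. The constant comes from the Holley--Stroock criterion and is exponentially small in the initial value gap. That gap is in general of the order of the horizon $H=(1-\gamma)^{-1}$, so the guaranteed convergence time is exponential in $H$. A better estimate of the constant would not help, because it can be this small even when the optimal policy is $\mu$ itself (Section~\ref{sec:examples}). This leads to the following question.

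\vspace{1ex}
\begin{center}
{\em If the optimal $Q$-function has no high barriers, for how long\\ can WPO be held up by the barriers that its own value errors create?}
\end{center}
\vspace{1ex}

We answer it for finite state spaces, a Gaussian reference measure on $\R^d$, and smooth models in which the action saturates outside a box. Let $B$ be the largest oscillation of $Q^*(s,\cdot)$, and suppose that the cost is bounded and the initial gap is $O(H)$. Theorem~\ref{thm:upper} shows that, for fixed $B$ and $\tau$, accuracy $\varepsilon$ is reached at every state in time
\[
O\big(H\ln(H/\varepsilon)\big)\quad\text{if } d\le2,\qquad\qquad O\big(H^{d/2}+H\ln(1/\varepsilon)\big)\quad\text{if } d\ge3 .
\]
Theorem~\ref{thm:lower} shows that both powers of $H$ are optimal, already for $B=0$. Bounds like the one on $B$ are familiar from imitation learning~\cite{ross}, and follow from a bound on the span of $V^*$, as used in~\cite{bartlett}. In particular, $B$ stays bounded as $\gamma\uparrow1$ in every fixed communicating model.

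As in~\cite{zhu}, we follow the largest value gap. Our starting point is that, at a state where it is attained, the current advantage lies \emph{below} the optimal advantage. At that state the value errors can create wells in the $Q$-function, but they cannot raise walls. A narrow well still delays a diffusion, by the inverse of its capacity, and this is where the dimension enters. We quantify the delay by a two-scale decomposition of the entropy, a technique developed in~\cite{govw,menz}. The lower bound combines two devices that have been used for other algorithms: chains in which each state waits for its neighbour, as for softmax policy gradient in~\cite{li}, and narrow smooth wells, as in lower bounds for sampling~\cite{he}.

Section~\ref{sec:setup} describes the model and the classical inequalities we need. Section~\ref{sec:flow} introduces the flow and proves the two bounds. Appendix~\ref{app} verifies well-posedness and energy dissipation in our setting.

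\section{Problem formulation and key tools}\label{sec:setup}

\subsection{Entropy-regularised MDPs}

Consider an MDP $(S,A,P,c,\gamma)$ with $S$ finite, $A=\R^d$ and $\gamma\in[0,1)$, and put $H=(1-\gamma)^{-1}$. Let $\mu$ be the standard Gaussian measure on $A$ and let $\tau>0$. We write $\osc F=\sup F-\inf F$ and use the operator norm for matrices. A function on $A$ is called \emph{saturated} if it depends on $a$ only through the projection of $a$ onto $[-R,R]^d$, that is, through the clipped action.

\begin{assumption}\label{ass}
There are $R,L>0$ such that all the functions $c(s,\cdot)$ and $P(s'|s,\cdot)$ are smooth and saturated, and
\[
|\nabla_a^2c(s,a)|\le L,\qquad \sum_{s'\in S}|\nabla_a^2P(s'|s,a)|\le L,\qquad\forall (s,a)\in S\times A .
\]
\end{assumption}

Let $\Pi_\mu^\infty$ be the set of stationary policies with $\ln\frac{d\pi}{d\mu}(\cdot|s)\in C_b^\infty(A)$ for all $s$, and write $\KL(\pi|\mu)(s)=\KL(\pi(\cdot|s)|\mu)$. The value function and the $Q$-function of $\pi$ are
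\[
V^\pi(s)=\mathbb E^\pi_s\sum_{n\ge0}\gamma^n\big(c(s_n,a_n)+\tau\KL(\pi|\mu)(s_n)\big),\qquad
Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').
\]
Let $V^*=\inf_\pi V^\pi$, and define $Q^*$ from $V^*$ in the same way. We recall two facts from~\cite{kerimkulov}. For $\pi\in\Pi^\infty_\mu$, the function $V^\pi$ is the unique solution of the Bellman equation
\begin{equation}\label{eq:bellman}
V^\pi(s)=\int_A\Big(Q^\pi(s,a)+\tau\ln\frac{d\pi}{d\mu}(a|s)\Big)\pi(da|s),
\end{equation}
and the optimal policy is
\begin{equation}\label{eq:opt}
\pi^*(da|s)=e^{-(Q^*(s,a)-V^*(s))/\tau}\mu(da).
\end{equation}
Our estimates are stated in terms of
\[
B:=\max_{s\in S}\,\osc Q^*(s,\cdot).
\]

\subsection{Functional inequalities}

A probability measure $\nu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\alpha)$ if
\[
\int\psi^2\ln\frac{\psi^2}{\int\psi^2d\nu}\,d\nu\le\frac2\alpha\int|\nabla\psi|^2d\nu,\qquad\forall\psi\in C^1_b(A).
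\]
This implies the Poincar\'e inequality $\alpha\operatorname{Var}_\nu(\psi)\le\int|\nabla\psi|^2d\nu$. We use the following classical results.
\begin{enumerate}
\item[(F1)] If $\nu$ has density $e^{-F}$ on a convex set, vanishes outside it, and $F-|a|^2/2$ is convex, then $\nu$ satisfies $\mathrm{LSI}(1)$~\cite{bakry,bobkov}.
\item[(F2)] If $\nu$ satisfies $\mathrm{LSI}(\alpha)$, then the probability measure proportional to $e^F\nu$ satisfies $\mathrm{LSI}(\alpha e^{-\osc F})$~\cite{holley}.
\item[(F3)] Let $J\subset\R^j$ be a cube of side $r$ and let $\langle\chi\rangle_J$ be the Lebesgue average over $J$ of $\chi\in C^1(\R^j)$. Then, for $x\in J$~\cite[Section 7.8]{gilbarg},
\[
\int_J(\chi-\langle\chi\rangle_J)^2\le C_jr^2\int_J|\nabla\chi|^2,\qquad
|\chi(x)-\langle\chi\rangle_J|\le C_j\int_J\frac{|\nabla\chi(x')|}{|x-x'|^{j-1}}\,dx' .
\]
\end{enumerate}
By (F1) and (F2) there is $\alpha_*\in[e^{-B/\tau},1]$ such that every $\pi^*(\cdot|s)$ satisfies $\mathrm{LSI}(\alpha_*)$. We fix any such number. Finally, for a probability measure $\nu$, a bounded function $\Psi$ and a Borel set $E$ with $\mu(E)>0$, we have the elementary bounds
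\begin{equation}\label{eq:KL}
\KL(\nu|\mu)+\int\Psi\,d\nu\ge-\ln\int e^{-\Psi}d\mu,\qquad
\KL(\nu|\mu)\ge\nu(E)\ln\frac1{\mu(E)}-\ln2 .
\end{equation}

\section{Wasserstein gradient flow}\label{sec:flow}

Identifying a measure with its Lebesgue density, the flow of~\cite{siska} reads
\begin{equation}\label{eq:flow}
\partial_t\pi_t=\nabla_a\cdot\Big(\pi_t\nabla_a\Big(Q^{\pi_t}+\tau\ln\frac{d\pi_t}{d\mu}\Big)\Big),\qquad\pi_0\in\Pi^\infty_\mu .
\end{equation}
By a solution we mean a classical solution for which $\ln\frac{d\pi_t}{d\mu}$ and its derivatives in $a$ are bounded, locally uniformly in $t$. Let $\Phi[\pi](\cdot|s)\propto e^{-Q^\pi(s,\cdot)/\tau}\mu$ be the proximal policy of~\cite{siska}. We write
\[
V_t=V^{\pi_t},\qquad M_t=\max_{s\in S}\big(V_t(s)-V^*(s)\big),\qquad
I_t(s)=\int_A\Big|\nabla_a\ln\frac{d\pi_t}{d\Phi[\pi_t]}\Big|^2\pi_t(da|s).
\]

\begin{proposition}[Energy dissipation]\label{prop:diss}
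Under Assumption~\ref{ass}, equation~\eqref{eq:flow} has a unique solution on $[0,\infty)$. The map $t\mapsto V_t$ is continuously differentiable, and $\partial_tV_t(s)\le-\tau^2I_t(s)$ for all $s\in S$. In particular $V^*\le V_t\le V_0$.
\end{proposition}

The dissipation inequality is due to~\cite{siska,zhu}, and weak solutions are constructed in~\cite{zhu}. Appendix~\ref{app} contains a short proof for our class of solutions.

\subsection{Convergence analysis}

In this subsection $C$ denotes a constant that depends only on $d$ and $R$ and may change from line to line.

\begin{lemma}[The worst state]\label{lem:worst}
Let $\pi\in\Pi_\mu^\infty$ and let $V^\pi-V^*$ attain its maximum $M$ at $s$. Then the finite measure $\sigma=e^{-(Q^\pi(s,\cdot)-V^\pi(s))/\tau}\mu$ satisfies
\[
\sigma\ge e^{M/(\tau H)}\,\pi^*(\cdot|s),\qquad\int_A\ln\frac{d\pi(\cdot|s)}{d\sigma}\,d\pi(\cdot|s)=0 .
\]
\end{lemma}

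\begin{proof}
We have $Q^\pi(s,a)-Q^*(s,a)\le\gamma M$ for every $a$, while $V^\pi(s)-V^*(s)=M$. Subtracting and using~\eqref{eq:opt} gives the inequality. The identity is~\eqref{eq:bellman}.
\end{proof}

The density $d\sigma/d\pi^*$ may be exponentially large in $M$, so (F2) is of no use here. We will replace it by an inequality that needs only the lower bound. Its price is the factor
\[
G_1(\Lambda)=1,\qquad G_2(\Lambda)=\ln\Lambda,\qquad G_d(\Lambda)=\Lambda^{d/2-1}\quad(d\ge3),
\]
which is the order of the inverse capacity of a ball of radius $\Lambda^{-1/2}$.

Given $\Lambda\ge2$, put $r=2R/\lceil2R\sqrt{d\Lambda}\,\rceil$, so that $C^{-1}\Lambda^{-1/2}\le r\le(d\Lambda)^{-1/2}$. Cut $\R$ into the half-lines $(-\infty,-R)$ and $(R,\infty)$ and intervals of length $r$ that tile $[-R,R]$. A \emph{cell} is a product of $d$ such pieces. Up to null sets, the cells partition $A$.

\begin{lemma}\label{lem:cell}
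Let $w\in C^2(A)$ be saturated, with $w\ge0$ and $|\nabla^2w|\le\Lambda$. Let $E$ be a cell and let $\sigma_E$ be the probability measure proportional to $1_Ee^w\mu$. Then $\sigma_E$ satisfies $\mathrm{LSI}(1/2)$, and for all $\chi\in C^1_b(A)$,
\begin{equation}\label{eq:cap}
\int\chi^2d\sigma_E\le C\int_A\chi^2d\mu+CG_d(\Lambda)\int_A|\nabla\chi|^2e^wd\mu .
\end{equation}
\end{lemma}

\begin{proof}
After permuting coordinates, $E=J\times Y$, where $J\subset J_0:=[-R,R]^j$ is a closed cube of side $r$ and $Y$ is a product of $d-j$ half-lines. If $j=0$, then $w$ is constant on $E$ and $\mu(E)\ge1/C$, so both claims follow at once. Let $j\ge1$. On $\R^j\times Y$ the function $w(x,y)$ does not depend on $y$, and we write it as $w(x)$. Let it attain its minimum $w_0$ over $J$ at $x_0$.

On $J$ we have $\frac\Lambda2|x-x_0|^2\le\frac12$, and $\frac\Lambda2|x-x_0|^2-w$ is convex. Hence (F1) and (F2) give $\mathrm{LSI}(e^{-1/2})$, which implies the first claim.

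Next, Taylor's formula gives $0\le w(x_0-\nabla w(x_0)/\Lambda)\le w_0-|\nabla w(x_0)|^2/(2\Lambda)$. Therefore
\[
w\le w_0+\sqrt{2w_0}+\tfrac12\le2w_0+1\qquad\text{on }J .
\]
The measure $\sigma_E$ is the product of a probability measure $\sigma_J$ on $J$ and the Gaussian measure conditioned on $Y$. By the last display, the Lebesgue density of $\sigma_J$ is at most $Cr^{-j}e^{w_0}$. Fix $y\in Y$ and write $\chi_y=\chi(\cdot,y)$. The first inequality in (F3) gives
\begin{equation}\label{eq:local}
\int(\chi_y-\langle\chi_y\rangle_J)^2d\sigma_J\le Cr^{2-j}e^{w_0}\int_J|\nabla\chi_y|^2dx\le CG_j(\Lambda)\int_J|\nabla\chi_y|^2e^wdx .
\end{equation}
Now apply the second inequality in (F3) on $J_0$ and average over $x\in J$. The average of $|x-x'|^{1-j}$ is at most $C(r+|x'-x_0|)^{1-j}$, and
\[
\int_{J_0}(r+|x'-x_0|)^{2-2j}dx'\le C\int_0^{2R\sqrt j}(r+u)^{1-j}du\le CG_j(\Lambda).
\]
By the Cauchy--Schwarz inequality,
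\begin{equation}\label{eq:global}
\big(\langle\chi_y\rangle_J-\langle\chi_y\rangle_{J_0}\big)^2\le CG_j(\Lambda)\int_{J_0}|\nabla\chi_y|^2dx .
\end{equation}
Since $w\ge0$ and $G_j\le CG_d$, estimates~\eqref{eq:local} and~\eqref{eq:global} yield
\[
\int\chi_y^2\,d\sigma_J\le C\int_{J_0}\chi_y^2\,dx+CG_d(\Lambda)\int_{J_0}|\nabla\chi_y|^2e^wdx .
\]
The Gaussian density on $J_0$ and the Gaussian measure of $Y$ are at least $1/C$. Integrating over $y$ therefore gives~\eqref{eq:cap}.
\end{proof}

\begin{proposition}[One-sided perturbation]\label{prop:onesided}
Let $\nu$ be a probability measure with $\osc\ln\frac{d\nu}{d\mu}\le b$ that satisfies $\mathrm{LSI}(\alpha)$, where $\alpha\le1$. Let $\sigma=e^W\mu$, where $W\in C^2(A)$ is saturated, $|\nabla^2W|\le\Lambda$ and $\Lambda\ge2$. Suppose that $\sigma\ge e^\delta\nu$ for some $\delta\ge0$. If $\pi$ is a probability measure with $\ln\frac{d\pi}{d\sigma}\in C^1_b(A)$ and $\int\ln\frac{d\pi}{d\sigma}d\pi=0$, then
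\[
I:=\int\Big|\nabla\ln\frac{d\pi}{d\sigma}\Big|^2d\pi\ \ge\ \frac1C\min\Big\{\alpha\delta,\ \frac{e^{-b}}{G_d(\Lambda)}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\psi=(d\pi/d\sigma)^{1/2}$, so that $I=4\int|\nabla\psi|^2d\sigma$. Put
\[
z=\int\psi^2d\nu\le e^{-\delta},\qquad z_E=\frac{\pi(E)}{\sigma(E)}\quad\text{for each cell }E .
\]
Let $\theta=\inf\frac{d\nu}{d\mu}$. Then $\theta\ge e^{-b}$ and $\nu\le e^b\theta\mu$. Moreover $w=W-\ln\theta$ is non-negative, so Lemma~\ref{lem:cell} applies. Summing its log-Sobolev inequalities, with weights $\sigma(E)$, gives
\begin{equation}\label{eq:fine}
\sum_E\int_E\psi^2\ln\frac{\psi^2}{z_E}\,d\sigma\le I .
\end{equation}

We first compare $z_E$ with $z$. Let $\bar\psi=\int\psi\,d\mu$ and $\chi=\psi-\bar\psi$. By the Gaussian Poincar\'e inequality,
\[
\int\chi^2d\mu\le\int|\nabla\psi|^2e^wd\mu=\frac I{4\theta}\le e^bI,\qquad\int\chi^2d\nu\le e^b\theta\,\frac I{4\theta}\le e^bI .
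\]
We have $\sqrt{z_E}\le\bar\psi+\|\chi\|_{L^2(\sigma_E)}$ and $\bar\psi\le\sqrt z+\|\chi\|_{L^2(\nu)}$. With~\eqref{eq:cap} this gives, for every cell,
\begin{equation}\label{eq:zE}
\sqrt{z_E}\le\sqrt z+\eta,\qquad\eta:=C\big(e^bG_d(\Lambda)I\big)^{1/2}.
\end{equation}
If $\eta>1/20$ or $I>1/10$, then $I\ge e^{-b}/(CG_d(\Lambda))$ and we are done. Assume therefore that $\eta\le1/20$ and $I\le1/10$. By~\eqref{eq:fine} and~\eqref{eq:zE},
\[
0=\int\ln\psi^2\,d\pi\le I+\sum_E\pi(E)\ln z_E\le I+2\ln(\sqrt z+\eta).
\]
Thus $\sqrt z\ge e^{-1/20}-1/20\ge9/10$. Using~\eqref{eq:zE} again, $\ln(z_E/z)\le2\eta/\sqrt z\le1/4$, and so
\begin{equation}\label{eq:pointwise}
\ln\frac{\psi^2}z\le\frac12+\Big(\ln\frac{\psi^2}{z_E}-\frac14\Big)_+\qquad\text{on }E .
\end{equation}

Now use the hypothesis $\int\ln\psi^2d\pi=0$ a second time, to write
\begin{equation}\label{eq:split}
\ln\frac1z=\int\psi^2\ln\frac{\psi^2}z\,d\nu+\int\psi^2\ln\frac{\psi^2}z\,d(\sigma-\nu).
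\end{equation}
The first term is at most $I/(2\alpha)$, because $\nu\le\sigma$. For the second, note that there is an absolute constant $C_0$ with $x(\ln x-\frac14)_+\le C_0(x\ln x-x+1)$ for all $x>0$. We apply this with $x=\psi^2/z_E$. Since $0\le\sigma-\nu\le\sigma$, $\int\psi^2d(\sigma-\nu)=1-z$ and $\int_E(\psi^2-z_E)d\sigma=0$, estimates~\eqref{eq:pointwise} and~\eqref{eq:fine} bound the second term by
\[
\frac{1-z}2+C_0\sum_E\int_E\psi^2\ln\frac{\psi^2}{z_E}\,d\sigma\le\frac12\ln\frac1z+C_0I .
\]
Hence~\eqref{eq:split} gives $\delta\le\ln(1/z)\le(\alpha^{-1}+2C_0)I$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\pi_0\in\Pi^\infty_\mu$, and put $\Lambda=2+\frac L\tau(1+\osc V^*+M_0)$. There is $C=C(d,R)$ such that, for every $\varepsilon\in(0,M_0)$, we have $M_t\le\varepsilon$ whenever
\begin{equation}\label{eq:time}
t\ge C\Big(\frac{e^{B/\tau}}{\tau^2}\,M_0\,G_d(\Lambda)+\frac H{\tau\alpha_*}\ln\frac{M_0}\varepsilon\Big).
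\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:diss} gives $\osc V_t\le\osc V^*+M_0$. Since $\sum_{s'}\nabla_a^2P(s'|s,a)=0$, it follows that
\[
|\nabla_a^2Q^{\pi_t}|\le L(1+\osc V_t)\le\tau\Lambda .
\]
The function $M_t$ is a maximum of finitely many $C^1$ functions. It is therefore locally Lipschitz, and for almost every $t$ we have $\partial_tM_t=\partial_tV_t(s)$, where $s$ is any maximiser of $V_t-V^*$. By Lemma~\ref{lem:worst}, Proposition~\ref{prop:onesided} applies to $\pi_t(\cdot|s)$, with $\nu=\pi^*(\cdot|s)$, $b=B/\tau$ and $\delta=M_t/(\tau H)$. As $\sigma$ is a multiple of $\Phi[\pi_t](\cdot|s)$, we have $I=I_t(s)$. Hence
\[
\partial_tM_t\le-\tau^2I_t(s)\le-\frac1C\min\Big\{\frac{\tau\alpha_*M_t}H,\ \frac{\tau^2e^{-B/\tau}}{G_d(\Lambda)}\Big\}.
\]
The time that $M_t$ takes to fall from $M_0$ to $\varepsilon$ is thus at most
\[
C\int_\varepsilon^{M_0}\Big(\frac H{\tau\alpha_*M}+\frac{e^{B/\tau}G_d(\Lambda)}{\tau^2}\Big)dM ,
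\]
and this is bounded by the right-hand side of~\eqref{eq:time}.
\end{proof}

If $|c|\le1$, then $\osc V^*\le2H$ and $M_0\le(2+\tau\max_s\KL(\pi_0|\mu)(s))H$. This gives the bounds announced in the introduction. The next lemma shows that they apply to every fixed communicating model as $\gamma\uparrow1$.

\begin{lemma}
Suppose that, under the policy $\mu$, the expected time to reach any state from any other is at most $D$. Then $B\le(1+D)\osc c$ for all $\gamma$ and $\tau$.
\end{lemma}

\begin{proof}
By~\eqref{eq:opt} and Jensen's inequality, $V^*(s)\le\int Q^*(s,a)\mu(da)$. Iterate this up to the hitting time $T$ of $s'$ and use $V^*(s')\ge H\inf c$. We get
\[
V^*(s)-V^*(s')\le\mathbb E^\mu_s\sum_{n<T}\gamma^n\big(c(s_n,a_n)-\inf c\big)\le D\osc c .
\]
It remains to note that $B\le\osc c+\osc V^*$.
\end{proof}

\subsection{A matching lower bound}

In this subsection the constants $C$, and those implicit in $O(\cdot)$, depend only on $d$. Let $\Ball(r)=\{|a|\le r\}$. Fix a smooth radial function $\beta:A\to[0,1]$ that is radially non-increasing, equals $1$ on $\Ball(1/2)$ and vanishes outside $\Ball(1)$. Put $\beta_r(a)=\beta(a/r)$. We begin by bounding the speed at which mass can leave a well whose shape changes with time.

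\begin{lemma}[Trapping]\label{lem:trap}
Let $\nu_t=f_t\mu$, with $f_t>0$ radial, be a classical solution of $\partial_t\nu_t=\nabla\cdot(\nu_t\nabla(\Psi_t+\ln f_t))$ on $[t_0,t_1]$, where $\Psi_t$ is smooth and radial. Let $\Psi$ be a smooth radial function such that $\Psi_t-\Psi$ is radially non-decreasing on $\Ball(r)$ for all $t$. Let $\lambda>0$, $\zeta\ge0$ and $\xi=\lambda\beta_re^{-\Psi}\mu$. If $\nu_{t_0}(\Ball(u))\ge\xi(\Ball(u))-\zeta$ for all $u\le r$, then
\[
\nu_t(\Ball(u))\ge\xi(\Ball(u))-\zeta-C(t-t_0)\,\lambda r^{d-2}\sup_{r/2\le|a|\le r}e^{-\Psi(a)},\qquad u\le r,\quad t\in[t_0,t_1].
\]
\end{lemma}

\begin{proof}
We regard radial functions as functions of $u=|a|$. Let $\omega(u)=\frac d{du}\mu(\Ball(u))\le Cu^{d-1}$. Take any $\kappa>\sup\lambda\omega e^{-\Psi}|\beta_r'|$ and set
\[
y(t,u)=\nu_t(\Ball(u))-\xi(\Ball(u))+\zeta+\kappa(t-t_0).
\]
Since $|\beta_r'|\le C/r$ and $\beta_r'$ is supported in $[r/2,r]$, it suffices to show that $y\ge0$ on $[t_0,t_1]\times[0,r]$. Suppose that $y$ has a negative minimum at $(t,u)$. Then $t>t_0$ and $u>0$, and so $\partial_ty(t,u)\le0$. The derivative
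\[
\partial_uy=\omega e^{-\Psi}\big(f_te^\Psi-\lambda\beta_r\big)
\]
is positive at $r$, so $u<r$. Hence $\partial_uy=0$ and $\partial_u^2y\ge0$ at $(t,u)$, which gives $(f_te^\Psi)'\ge\lambda\beta_r'$ there. By the divergence theorem,
\[
\partial_t\nu_t(\Ball(u))=\omega(f_t'+f_t\Psi_t')\ge\omega e^{-\Psi}(f_te^\Psi)'\ge\lambda\omega e^{-\Psi}\beta_r'>-\kappa .
\]
Thus $\partial_ty(t,u)>0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $R,L,\tau>0$. For every sufficiently large $H$ there are an MDP with at most $H$ states that satisfies Assumption~\ref{ass}, and a policy $\pi_0\in\Pi^\infty_\mu$, with the following properties.
\begin{enumerate}
\item[(i)] The cost is $c\equiv0$. Hence $V^*=0$, $Q^*=0$, $\pi^*=\mu$ and $B=0$.
\item[(ii)] We have $(\ln H)^{-2}\le d\pi_0/d\mu\le H^d$ and $M_0\le\tau H(\ln H)^{-3}$.
\item[(iii)] Along the flow,
\[
M_t\ge\frac1{|S|}\sum_{s\in S}V_t(s)\ge\frac{\tau H}{(\ln H)^5}\qquad\text{for all }\ t\le\frac{H^{\max(1,d/2)}}{\tau(\ln H)^{32d}} .
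\]
\end{enumerate}
\end{theorem}

The idea is as follows. At each state of a chain the policy starts in a narrow well, and so pays an entropy cost. The well exists because its actions sometimes end the episode, which avoids the entropy costs further down the chain. It is surrounded by a wall of actions that sometimes lead up the chain. The wall at state $n$ stands for as long as state $n+1$ remains in its own well, so the escape times add up.

\begin{proof}
When $c\equiv0$, changing $\tau$ only rescales values and time, so we take $\tau=1$. All estimates below are for $H$ sufficiently large.

\emph{Step 1: the model.} Put
\[
\ell=\ln H,\qquad k=3\ln\ell,\qquad h=\ell^2,\qquad p=\ell^{-15},\qquad N=\lfloor H\ell^{-19}\rfloor,\qquad S=\{0,\dots,N\}.
\]
For $1\le n\le N$, let $r_n=\ell^{-6}n^{-1/2}$ if $d\ge2$ and $r_n=\ell^{-6}$ if $d=1$. Let $m_n=d\ln(1/r_n)$. Then $m_n/n$ is non-increasing, and
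\begin{equation}\label{eq:param}
2k\le m_n\le\frac{d\ell}2,\qquad\frac{kN}{\gamma pH}\le\ell^{-3}.
\end{equation}
Let $q=\beta_{16r_1}-\beta_{4r_1}$. This function takes values in $[0,1]$ and vanishes on $\Ball(2r_1)$ and outside $\Ball(16r_1)$. It equals $1$ for $4r_1\le|a|\le8r_1$ and is radially non-decreasing on $\Ball(8r_1)$.

State $0$ is absorbing. From state $n\ge1$, action $a$ leads
\begin{itemize}
\item to $n-1$ with probability $p$,
\item to $n+1$ with probability $p\,h\,q(a)$, provided that $n<N$,
\item to $0$ with an additional probability $p\,\frac{D_n}{kn}\,\beta_{r_n}(a)$,
\end{itemize}
and otherwise the state does not change. The numbers $D_n$ are chosen below. The initial policy is
\[
\pi_0(\cdot|0)=\mu,\qquad\pi_0(\cdot|n)=(1-\ell^{-2})\hat\pi_n+\ell^{-2}\mu ,
\]
where $\hat\pi_n$ is the probability measure proportional to $\beta_{r_n/2}\,\mu$. The density of $\pi_0(\cdot|n)$ with respect to $\mu$ lies between $\ell^{-2}$ and $Ce^{m_n}$.

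We say that state $n$ is \emph{trapped} at time $t$ if $\pi_t(\Ball(r_n)|n)\ge1-1/\ell$. By~\eqref{eq:KL} and~\eqref{eq:param}, a trapped state satisfies
\begin{equation}\label{eq:trappedKL}
\KL(\pi_t|\mu)(n)\ge m_n-C .
\end{equation}
All states $n\ge1$ are trapped at time $0$, and so $\KL(\pi_0|\mu)(n)=m_n+O(1)$.

Suppressing the time variable, put
\[
v_n=\gamma pV_t(n),\qquad x_n=v_n-v_{n-1},\qquad x_{N+1}=0,\qquad\delta_n=D_n\Big(1-\frac{v_n}{kn}\Big).
\]
We have $v_0=0$ and $Q^{\pi_t}(n,\cdot)=\gamma V_t(n)-x_n+\Psi_{n,t}$, where
\[
\Psi_{n,t}=h\,x_{n+1}\,q-(D_n-\delta_n)\beta_{r_n}.
\]
The Bellman equation~\eqref{eq:bellman} becomes
\begin{equation}\label{eq:x}
x_n=\KL(\pi_t|\mu)(n)+\int\Psi_{n,t}\,d\pi_t(\cdot|n)-\frac{v_n}{\gamma pH}.
\end{equation}
We choose $D_n$ so that $v_n=kn$ solves~\eqref{eq:x} at $t=0$, that is,
\[
D_n\int\beta_{r_n}d\pi_0(\cdot|n)=\KL(\pi_0|\mu)(n)-k+1_{\{n<N\}}\,hk\int q\,d\pi_0(\cdot|n)-\frac{kn}{\gamma pH}.
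\]
The integral on the left lies in $[1-\ell^{-2},1]$, and $h\int q\,d\pi_0(\cdot|n)=\int q\,d\mu\le C\ell^{-6}$. Therefore
\begin{equation}\label{eq:D}
D_n=m_n-k+O(1),\qquad m_n/3\le D_n\le m_n .
\end{equation}
In particular the transition probabilities are well defined. They are constant outside $\Ball(16r_1)\subset(-R,R)^d$. Since $nr_n^2\ge r_1^2$,
\[
\sum_{s'}|\nabla_a^2P(s'|n,a)|\le Cp(h+D_n)r_1^{-2}\le C/\ell\le L .
\]
Thus Assumption~\ref{ass} holds. As $M_0=kN/(\gamma p)\le H\ell^{-3}$, so do (i) and (ii).

By Proposition~\ref{prop:diss} we have $0\le v_n\le kn$ at all times, and so $0\le\delta_n\le D_n$. By uniqueness, each $\pi_t(\cdot|n)$ is radial.

\emph{Step 2: $x_n\ge-1/h$ for all $n$ and $t$.} We argue by downward induction from $x_{N+1}=0$. If $x_{n+1}\ge-1/h$, then $\Psi_{n,t}\ge-q-D_n\beta_{r_n}$. The functions $q$ and $\beta_{r_n}$ have disjoint supports, so by~\eqref{eq:D},
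\[
\int e^{-\Psi_{n,t}}d\mu\le1+Cr_1^d+Ce^{D_n-m_n}\le1+C\ell^{-3}.
\]
Now~\eqref{eq:x}, \eqref{eq:KL} and~\eqref{eq:param} give $x_n\ge-C\ell^{-3}\ge-1/h$.

\emph{Step 3: trapped states preserve the walls and the wells.} If $n$ is trapped, then~\eqref{eq:x}, \eqref{eq:trappedKL}, \eqref{eq:D} and Step~2 give
\begin{equation}\label{eq:wall}
x_n\ge(m_n-C)-1-(D_n-\delta_n)-1\ge k+\delta_n-C_1\ge1 ,
\end{equation}
for a constant $C_1=C_1(d)>0$. We claim that
\begin{equation}\label{eq:well}
\delta_n\le K:=3C_1\qquad\text{whenever the states }1,\dots,n\text{ are all trapped}.
\end{equation}
Let $y_i=ki-v_i\ge0$, and let $j$ maximise $y_i$ over $0\le i\le n$. If $j=0$, then $y_n=0$ and $\delta_n=0$. Otherwise~\eqref{eq:wall} gives $0\le y_j-y_{j-1}=k-x_j\le C_1-\delta_j$. Hence
\[
\delta_n=\frac{D_ny_n}{kn}\le\frac{D_ny_j}{kn}=\frac{D_n/n}{D_j/j}\,\delta_j\le3\,\frac{m_n/n}{m_j/j}\,C_1\le K .
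\]

\emph{Step 4: the escape times add up.} Define
\[
t_{N+1}=0,\qquad t_n=t_{n+1}+\ell^{-6}r_n^{2-d},
\]
and note that $t_1\le H^{d+1}$. We show that each state $n$ is trapped throughout $[0,t_n]$. By continuity in time, it suffices to prove the following. If $T\ge0$ and every $n$ is trapped on $[0,T\wedge t_n]$, then for every $n$,
\begin{equation}\label{eq:boot}
\pi_t(\Ball(r_n)|n)\ge1-4\ell^{-2},\qquad t\le T\wedge t_n .
\end{equation}

Fix such a $T$ and a state $n$. Since $t_j\ge t_n$ for $j\le n$, estimate~\eqref{eq:well} gives $\delta_n\le K$ on $[0,T\wedge t_n]$. Set
\[
\Psi=hq-(D_n-K)\beta_{r_n},\qquad\lambda^{-1}=\int_{\Ball(r_n)}e^{-\Psi}d\mu,\qquad\xi=\lambda\beta_{8r_1}e^{-\Psi}\mu .
\]
By~\eqref{eq:D}, $\lambda\le e^{K-D_n}/\mu(\Ball(r_n/2))\le C\ell^3$. We have $\xi(\Ball(r_n))=1$. As $\Psi\ge0$ outside $\Ball(r_n)$, we also have $\xi(A)\le1+C\lambda r_1^d\le1+\ell^{-2}$.

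For $u\le r_n/2$,
\[
\xi(\Ball(u))\le\frac{\mu(\Ball(u))}{\mu(\Ball(r_n/2))}\le\hat\pi_n(\Ball(u)).
\]
Indeed, $d\xi/d\mu$ is constant on $\Ball(r_n/2)$, while $d\hat\pi_n/d\mu$ is radially non-increasing and supported in that ball. For $u\ge r_n/2$ we have $\hat\pi_n(\Ball(u))=1$. In both cases $\pi_0(\Ball(u)|n)\ge\xi(\Ball(u))-2\ell^{-2}$.

Consider first $t\le T\wedge t_{n+1}$, with $n<N$. State $n+1$ is trapped, so $x_{n+1}\ge1$ by~\eqref{eq:wall}. Consequently
\begin{equation}\label{eq:diff}
\Psi_{n,t}-\Psi=h(x_{n+1}-1)q-(K-\delta_n)\beta_{r_n}
\end{equation}
is radially non-decreasing on $\Ball(8r_1)$. We apply Lemma~\ref{lem:trap} with $r=8r_1$. Since $\Psi=h$ for $4r_1\le|a|\le8r_1$, the last term in that lemma is at most $CH^{d+1}\ell^3r_1^{d-2}e^{-\ell^2}\le\ell^{-2}$. Thus
\begin{equation}\label{eq:phase1}
\pi_t(\Ball(u)|n)\ge\xi(\Ball(u))-3\ell^{-2},\qquad u\le8r_1,\quad t\le T\wedge t_{n+1}.
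\end{equation}
This also holds for $n=N$, because $t_{N+1}=0$.

Consider next $t_{n+1}\le t\le T\wedge t_n$. Since $q=0$ on $\Ball(2r_n)$, the function~\eqref{eq:diff} is radially non-decreasing on this ball, whatever the value of $x_{n+1}$. We apply Lemma~\ref{lem:trap} with $r=2r_n$ and the measure $\xi'=\lambda\beta_{2r_n}e^{-\Psi}\mu\le\xi$, starting from~\eqref{eq:phase1} at time $t_{n+1}$. Since $\Psi=0$ for $r_n\le|a|\le2r_n$, the last term in the lemma is at most
\[
C(t_n-t_{n+1})\ell^3r_n^{d-2}=C\ell^{-3}\le\ell^{-2}.
\]
As $\xi'(\Ball(r_n))=\xi(\Ball(r_n))=1$, this and~\eqref{eq:phase1} prove~\eqref{eq:boot}.

\emph{Step 5: conclusion.} Let $n=\lfloor N/2\rfloor$ and $t\le t_n$. The states $1,\dots,n$ are trapped, so~\eqref{eq:wall} gives $V_t(j)\ge j/p$ for $j\le n$. The average of $V_t$ over $S$ is therefore at least $N/(Cp)\ge H\ell^{-5}$. Finally, $t_n\ge\ell^{-6}N^{d/2}/C$ if $d\ge2$, and $t_n\ge\ell^{-12}N/2$ if $d=1$. In both cases $t_n\ge H^{\max(1,d/2)}\ell^{-32d}$, which proves (iii).
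\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the worst case.

\begin{corollary}
Fix $d\ge1$, $R,L,\tau,\varepsilon>0$ and $B_0\ge0$. Let $\mathsf T(H)$ be the supremum of $\inf\{t:M_t\le\varepsilon\}$ over all finite MDPs with horizon $H$ that satisfy Assumption~\ref{ass}, $|c|\le1$ and $B\le B_0$, and over all $\pi_0\in\Pi^\infty_\mu$ with $M_0\le2H$. Then
\[
\mathsf T(H)=H^{\max(1,d/2)}(\ln H)^{O(1)}\qquad\text{as }H\to\infty .
\]
\end{corollary}

The delay is a feature of the Wasserstein geometry. In Theorem~\ref{thm:lower} we have $\KL(\pi^*|\pi_0)\le2\ln\ln H$ at every state. The Fisher--Rao flow converges at rate $\tau$, with a prefactor of order $H\max_s\KL(\pi^*|\pi_0)(s)$~\cite{kerimkulov}, so it solves the same problems in time $O(\ln H)$.

\subsection{Two examples}\label{sec:examples}

Here $\tau=1$, $c\equiv0$, $H$ is large, and constants may depend on $d$ and $L$. State $0$ is absorbing, with $\pi_0(\cdot|0)=\mu$.

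The first example shows that the log-Sobolev constant along the flow can be exponentially small under the hypotheses of Theorem~\ref{thm:upper}. Fix $R$, on which constants may also depend in this paragraph. Let state $1$ be absorbing, with a fixed initial policy different from $\mu$, so that $V_0(1)\ge H/C$. Let state $2$ lead to $1$ with probability $p_0(\beta_R-\beta_{R/4})(a)$ and otherwise to $0$, where $p_0>0$ is small enough for Assumption~\ref{ass} to hold. Under $\Phi[\pi_0](\cdot|2)$ the function $\beta_{R/2}$ has variance at least $\mu(\Ball(R/8))\,\mu(A\setminus\Ball(R))$. Its gradient is supported where $Q^{\pi_0}(2,\cdot)=\gamma p_0V_0(1)$. The Poincar\'e inequality therefore forces $\alpha\le Ce^{-H/C}$ in any $\mathrm{LSI}(\alpha)$ for this measure, although $B=0$.

The second example shows that saturation at a fixed scale cannot be dropped.

\begin{proposition}
For every $L>0$ and all large $H$ there are a two-state MDP with $c\equiv0$ that satisfies Assumption~\ref{ass} with $R=\sqrt H+2$, and a policy $\pi_0\in\Pi^\infty_\mu$, such that $M_0\le CH$ and $M_t\ge H/5$ for all $t\le e^{H/C}$.
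\end{proposition}

\begin{proof}
Let $g:\R\to[0,1]$ be smooth and non-decreasing, zero on $(-\infty,-1]$ and constant on $[2,\infty)$, with $|g''|\le L/2$ and $g'\ge g_0>0$ on $[0,1]$. Write $z=a_1-\sqrt H$. State $1$ leads to $0$ with probability $g(z)$ and otherwise to itself. By~\eqref{eq:bellman},
\[
M_t=V_t(1)=\frac{\KL(\pi_t|\mu)(1)}{1-\gamma+\gamma\int g(z)\,\pi_t(da|1)}\ge\KL(\pi_t|\mu)(1).
\]
Since $\mu(z\ge2)\ge e^{-2H/3}$, we can choose $\pi_0\in\Pi_\mu^\infty$ with $d\pi_0/d\mu\le e^H$ and $\pi_0(z\ge1|1)\ge3/4$. Then $M_0\le CH$.

Let $T$ be the first time at which $\pi_t(z>0|1)=1/2$. As $\mu(z>0)\le e^{-H/2}$, estimate~\eqref{eq:KL} gives $M_t\ge H/5$ for $t\le T$. The $z$-marginal of $\pi_t(\cdot|1)$ is the law of the solution to
\[
dZ_t=\big(\gamma M_t\,g'(Z_t)-Z_t-\sqrt H\big)dt+\sqrt2\,d\mathsf W_t ,
\]
where $\mathsf W$ is a Brownian motion. For $t\le T$ the drift is at least $\theta:=g_0H/10$ on $[0,1]$. The generator applied to $e^{-\theta z}$ is therefore non-positive on $[0,1]$, and at most $\theta(\theta+z+\sqrt H)e^{-\theta z}\le e^{-\theta/2}$ on $[1,\infty)$. By Dynkin's formula, a path with $Z_0\ge1$ reaches $0$ by time $t\le T$ with probability at most $e^{-\theta}+te^{-\theta/2}$. If $T$ is finite, this bound must be at least $1/3$ at $t=T$. Hence $T\ge e^{\theta/4}$.
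\end{proof}

\section{Conclusion}

For smooth models with saturating actions, the only exponential factor needed in the convergence time of WPO is $e^{B/\tau}$, which is determined by the optimal $Q$-function. The barriers created by value errors cost a polynomial time, whose worst case is $H^{\max(1,d/2)}$ up to logarithmic factors. The upper bound holds for every $\pi_0\in\Pi^\infty_\mu$, whereas the lower bound uses a designed initial policy. We do not know whether the same exponent is attained from $\pi_0=\mu$. We have also not tried to optimise the logarithmic factors, or to treat time discretisation.

\appendix

\section{Well-posedness and energy dissipation}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
Given $v\in C([0,T];\R^S)$, put $Q_t(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)v_t(s')$. With $Q_t$ in place of $Q^{\pi_t}$, equation~\eqref{eq:flow} for $f=d\pi/d\mu$ is, at each state, the linear equation
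\begin{equation}\label{eq:linear}
\partial_tf=\tau\Delta f+(\nabla Q_t-\tau a)\cdot\nabla f+(\Delta Q_t-a\cdot\nabla Q_t)f .
\end{equation}
Saturation gives $\partial_{a_i}Q_t=0$ for $|a_i|\ge R$. Hence $Q_t$ and $a\cdot\nabla Q_t$ belong to $C_b^\infty(A)$, and the drift has bounded derivatives of every positive order. The Feynman--Kac formula thus provides a unique bounded classical solution $f^v$. It also bounds $f^v$, $1/f^v$ and each derivative of $f^v$ in $a$, in terms of $T$, $\sup_t|v_t|$, $\pi_0$ and the model. Equation~\eqref{eq:linear} preserves $\int f\,d\mu$, so $\pi^v_t=f^v_t\mu$ lies in $\Pi^\infty_\mu$.

For $v,v'$ in a bounded set, Duhamel's formula gives $\|f^v_t-f_t^{v'}\|_\infty\le C\int_0^t|v_u-v'_u|du$. Let $P_\pi$ denote the state transition matrix under $\pi$. Then
\[
V^\pi=(\mathrm{Id}-\gamma P_\pi)^{-1}\int(c+\tau\ln f)f\,d\mu
\]
is Lipschitz in $f$ for the supremum norm, on sets where $f$ and $1/f$ are bounded. So, for small $T$, the map $v\mapsto(V^{\pi^v_t})_{t\le T}$ is a contraction of $\{v:\sup_t|v_t-V^{\pi_0}|\le1\}$ into itself. Its fixed point gives the unique local solution of~\eqref{eq:flow}.

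By~\eqref{eq:linear}, $\partial_tf$ is continuous and $|\partial_tf|\le C(1+|a|)$, so $V_t$ is continuously differentiable. Differentiating~\eqref{eq:bellman} and integrating by parts, we obtain
\[
\partial_tV_t=\gamma P_{\pi_t}\partial_tV_t+\int(Q^{\pi_t}+\tau\ln f_t)\,\partial_tf_t\,d\mu=\gamma P_{\pi_t}\partial_tV_t-\tau^2I_t .
\]
Therefore $\partial_tV_t=-\tau^2\sum_{n\ge0}\gamma^nP_{\pi_t}^nI_t\le-\tau^2I_t$. In particular $V_t$ is non-increasing and bounded below by $V^*$. If the maximal existence time were finite, $V_t$ would extend continuously to it. The solution of~\eqref{eq:linear} would then define a policy in $\Pi^\infty_\mu$ at that time, from which the local construction could be restarted. Hence the solution is global.
\end{proof}

\end{document}
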